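\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qa}{\mathrm{I}}
\newcommand{\qb}{\mathrm{II}}
\newcommand{\qc}{\mathrm{III}}
\newcommand{\qd}{\mathrm{IV}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hS}{\widehat{\Sigma}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\rg}{range}

\begin{document}

\title[Level decompositions and left inverse of the ADRT]
{A short derivation of the level decompositions and the spectral left inverse
of the ADRT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Otness, Ren and Rim decomposed each level of the approximate discrete Radon
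transform (ADRT) of an $N\times N$ image, $N=2^n$, in sine and cosine bases.
They deduced that data in the range of the ADRT can be inverted by an explicit
formula of cost $\cO(N^2\log^2N)$. We give a short proof of these results, based
on one reindexing under which every level, including the first, adds neighboring
entries of a sequence. The inverse then needs no spectral computation: it
consists of partial sums followed by a fixed formula on $2\times2$ cells. This
evaluates the same linear map in $\cO(N^2\log N)$ exact arithmetic operations.
\end{abstract}

\maketitle

\section{Introduction}

The Radon transform records the integrals of a planar function along lines
\cite{Natterer}. The approximate discrete Radon transform (ADRT)
\cite{Brady,GD,Press} sums an $N\times N$ image, $N=2^n$, along digital lines,
each of which is built by joining two lines of half the length. It is therefore
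a product of $n$ sparse matrices, called its levels:
\begin{equation}\label{eq:R}
  R=S_{(n)}S_{(n-1)}\cdots S_{(1)}.
\end{equation}

Li, Otness, Ren and Rim \cite{LORR} found explicit decompositions
\begin{equation}\label{eq:decomp}
  S_{(m)}=U_{(m)}\Sigma_{(m)}V_{(m)}^\top,\qquad m=1,\dots,n.
\end{equation}
Here $\Sigma_{(m)}$ is positive and diagonal, the columns of $U_{(m)}$ and
$V_{(m)}$ are assembled from discrete sines and cosines, and each factor or its
transpose can be applied in $\cO(N^2\log N)$ operations. For $m>1$ this is a
singular value decomposition (SVD). For $m=1$ it is not, since the columns of
$U_{(1)}$ are not orthogonal, but discarding some rows and recombining columns
gives matrices $\hU,\hV$ with orthonormal columns. Their final theorem
\cite[Thm.~5.2]{LORR} states that the map
\begin{equation}\label{eq:spife}
  \hV\hS^{-1}\hU^\top\prod_{m=2}^nV_{(m)}\Sigma_{(m)}^{-1}U_{(m)}^\top ,
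\end{equation}
which they call SPIFE, is a left inverse of $R$ and can be applied in
$\cO(N^2\log^2N)$ operations. The index $m$ increases from left to right. The
diagonal matrix $\hS^{-1}$ is a necessary normalization that their formula does
not display; see the comment after Lem.~\ref{lem:trunc}.

In this paper we prove both the decompositions and the inversion theorem by a
shorter argument. When the columns on which a level acts are suitably
interleaved, the level becomes
\begin{equation}\label{eq:neighbor}
  y(j)=z(j)+z(j-1).
\end{equation}
We use this in three ways.
\begin{enumerate}
\item The positions occupied by $z$ form one interval and some isolated points.
  This gives the block structure of the levels $m>1$ at once.
\item At the first level, the same interleaving visits each $2\times2$ cell of
  the image from one corner to the opposite corner. This gives a single formula
  for all columns of $U_{(1)}$ in all four quadrants.
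\item Each group of three factors in \eqref{eq:spife} is a Moore--Penrose
  inverse, so it can be found without knowing any singular vectors. For
  \eqref{eq:neighbor} it is found by a telescoping sum.
\end{enumerate}
As a result, the construction of the inverse, its correctness and its cost
require no eigenvalue problem, trigonometry or fast Fourier transform. The cost
also falls to $\cO(N^2\log N)$, the order of the forward transform
(Thm.~\ref{thm:main}).

Several ingredients come from earlier work. The idea of interleaving is in
\cite[Def.~3.3, Lem.~3.4]{LORR}, where the block form for $m>1$ is stated, without
a written proof, through a shifted concatenation, two flattening permutations and
a hierarchy of block matrices. The substitution \eqref{eq:zigzag} replaces these
constructions. The basis $V_{(1)}$ and the choice of discarded rows are also from
\cite{LORR}. There $U_{(1)}$ is given by a table of sixteen cases, one of which
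is worked out, and $\hU$ is derived through two more tables. We need none of the
three. The sine bases of Lem.~\ref{lem:sine} are classical; see, e.g.,
\cite{Strang}.

The closest later work is by Rim \cite{Rim26}. He computes the Gram matrix of the
first level \cite[Lem.~6.2]{Rim26}, and shows that the first-level inverse of
\cite{LORR} amounts to inverting $4\Id+8\Pi$, where $\Pi$ averages over cells
\cite[Lem.~6.3]{Rim26}. Our identity \eqref{eq:gram} is this observation, which
we reprove by counting pairs. He also reduces the levels to $2\times2$ blocks
when the offsets are cyclic. For the non-cyclic levels considered here, and for
the cost $\cO(N^2\log^2N)$, he refers to \cite{LORR}. Thus the shortest previous
route to the inversion theorem known to us combines his lemma with the SVDs of
\cite[Sec.~3]{LORR} and fast sine transforms. Item (3) removes the last two
ingredients, and items (1) and (2) shorten the proof of the decompositions
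themselves.

Partial sums were used in \cite{Rim20} to invert a single quadrant of the ADRT in
$\cO(N^2\log N)$ operations, and in \cite{LRR} to describe its range. That
inverse is a different linear map from \eqref{eq:spife}. Our formula
\eqref{eq:Kdag} adds a linear correction to such a partial sum. It is the case of
a path in the known formulas for the Moore--Penrose inverse of the incidence
matrix of a tree \cite{Bapat,HM}, and we include its short proof.

All operation counts refer to exact arithmetic. Since we evaluate the same map as
\cite{LORR}, its sensitivity to data outside $\rg(R)$ is unchanged, and we make
no claim about the least-squares problem for $R$. Methods for general data are
given in \cite{Press,Rim26}.

\section{Notation, preliminaries, and outline}

\subsection{Notation and preliminaries}

We use the definitions of \cite{LORR}, but fix $N=2^n$ with $n\ge1$ and drop the
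superscript $n$. Put $[L]=\{0,\dots,L-1\}$ and $[L]_1=\{1,\dots,L\}$. We write
$\one_L$ for the vector of $L$ ones, and $(u\otimes v)(i,j)=u(i)v(j)$. For
$0\le m\le n$ let
\[
  E_m=\{(h,s)\in\ZZ\times[N] : -(s\bmod 2^m)\le h<N\},
\]
so that $\RR^{E_0}$ is the space of images. The columns of $f\in\RR^{E_m}$ are
\[
  f_{\ell,t}(h)=f(h,\ell2^m+t),\qquad
  \ell\in[2^{n-m}],\quad t\in[2^m],\quad -t\le h<N.
\]
Vectors and arrays are always extended by zero outside their index sets.

\begin{definition}
For $m\in[n]_1$, the map $S_m:\RR^{E_{m-1}}\to\RR^{E_m}$ sends $f$ to $g$, where
\begin{equation}\label{eq:level}
  g_{\ell,2t+e}(h)=f_{2\ell,t}(h)+f_{2\ell+1,t}(h+t+e)
\end{equation}
for $\ell\in[2^{n-m}]$, $t\in[2^{m-1}]$ and $e\in\{0,1\}$. The four quadrants
use the reoriented images
\begin{equation}\label{eq:T}
\begin{aligned}
  T_\qa x(i,j)&=x(j,N-1-i), & T_\qb x(i,j)&=x(N-1-i,j),\\
  T_\qc x(i,j)&=x(i,j),     & T_\qd x(i,j)&=x(N-1-j,N-1-i).
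\end{aligned}
\end{equation}
The \emph{cross-quadrant level} is $S_{(1)}x=(S_1T_qx)_{q=\qa,\dots,\qd}$, the
\emph{single-quadrant levels} are $S_{(m)}=\Id_4\otimes S_m$ for $m>1$, and the
ADRT is their product \eqref{eq:R}.
\end{definition}

For an injective matrix $A$, the Moore--Penrose inverse
$A^\dagger=(A^\top A)^{-1}A^\top$ is the unique left inverse that vanishes on
$\rg(A)^\perp$. If $A$ is block diagonal up to the order of rows and columns,
then $A^\dagger$ is computed block by block. By an SVD of $A$ we mean
$A=U\Sigma V^\top$ with $U^\top U=\Id$, $V$ orthogonal, and $\Sigma$ positive
diagonal with entries in any order. For every SVD,
\begin{equation}\label{eq:mp}
  A^\dagger=V\Sigma^{-1}U^\top .
\end{equation}

We call a matrix \emph{fast} if it and its transpose can be applied in
$\cO(N^2\log N)$ operations. The levels are fast, as they have $\cO(N^2)$ nonzero
entries. Beyond elementary linear algebra we quote only one result: the discrete
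Fourier transform of any length $L\ge2$ costs $\cO(L\log L)$ operations
\cite{Bluestein}.

\subsection{Outline}

Sec.~\ref{sec:single} and Sec.~\ref{sec:cross} prove \eqref{eq:decomp} for $m>1$
and for $m=1$, and Sec.~\ref{sec:inverse} proves the inversion theorem. Our
Thm.~\ref{thm:svd}, Thm.~\ref{thm:first}, Lem.~\ref{lem:trunc} and
Thm.~\ref{thm:main} correspond to Thms.~3.5, 4.1, 5.1 and 5.2 of \cite{LORR},
with all basis vectors scaled to unit length. The inverse and its cost,
Thm.~\ref{thm:main}(i), depend only on Lems.~\ref{lem:zigzag}, \ref{lem:cells}
and \ref{lem:dagger}.

\section{SVD of the single-quadrant levels}\label{sec:single}

For $L\ge1$ define $K_L^\pm:\RR^{[L]}\to\RR^{[L+1]}$ by
\[
  (K_L^\pm z)(j)=z(j)\pm z(j-1),
\]
and write $K_L=K_L^+$.

\begin{lemma}[Interleaving]\label{lem:zigzag}
Let $m\in[n]_1$. Up to the order of rows and columns, $S_m$ is block diagonal.
Each of the $N/2$ pairs $(\ell,t)$ in \eqref{eq:level} contributes one block
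$K_{2N}$ and $2t$ blocks $K_1$.
\end{lemma}

\begin{proof}
Different pairs involve disjoint sets of columns of $f$ and of $g$. For a fixed
pair set
\begin{equation}\label{eq:zigzag}
\begin{gathered}
  z(2h)=f_{2\ell+1,t}(h),\qquad z(2h+1)=f_{2\ell,t}(h-t),\\
  y(2h+1+e)=g_{\ell,2t+e}(h-t).
\end{gathered}
\end{equation}
Then \eqref{eq:level} reads $y(j)=z(j)+z(j-1)$. The inputs occupy the even
positions from $-2t$ to $2N-2$ and the odd positions from $1$ to $2N+2t-1$, that
is, the interval $[2N]$ and $t$ isolated points on each side of it. The outputs
occupy all positions from $-2t$ to $2N+2t$. The interval feeds the outputs in
$[2N+1]$ through $K_{2N}$, and an isolated point $j$ feeds the outputs
$\{j,j+1\}$ through $K_1$. These sets partition the outputs.
\end{proof}

For example, if $N=4$, $t=1$, $f_{2\ell,1}=\alpha$ and $f_{2\ell+1,1}=\beta$,
the level adds neighbors in the sequence
\[
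  \dots,0,\ \beta_{-1},\ 0,\
  \beta_0,\alpha_{-1},\beta_1,\alpha_0,\beta_2,\alpha_1,\beta_3,\alpha_2,\
  0,\ \alpha_3,\ 0,\dots
\]

\begin{lemma}\label{lem:sine}
For $k\in[L]_1$ put $\theta=k\pi/(L+1)$ and $c=\sqrt{2/(L+1)}$. Then $K_L^\pm$
has an SVD with right singular vectors $v_k(j)=c\sin((j+1)\theta)$, $j\in[L]$,
and with singular values and left singular vectors
\[
\begin{aligned}
  \sigma_k^+&=2\cos(\theta/2), & u_k^+(j)&=c\sin((j+\tfrac12)\theta),\\
  \sigma_k^-&=2\sin(\theta/2), & u_k^-(j)&=c\cos((j+\tfrac12)\theta),
\end{aligned}
\qquad j\in[L+1].
\]
Each factor and its transpose can be applied in $\cO(L\log 2L)$ operations.
\end{lemma}

\begin{proof}
The formula for $v_k$ vanishes at $j=-1$ and $j=L$. Hence the sum-to-product
identities give $K_L^\pm v_k=\sigma_k^\pm u_k^\pm$ and
$(K_L^\pm)^\top u_k^\pm=\sigma_k^\pm v_k$, boundary entries included. The $v_k$
are thus eigenvectors of $(K_L^\pm)^\top K_L^\pm$ with the distinct positive
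eigenvalues $(\sigma_k^\pm)^2$. They have unit length because
$\sum_{j=0}^L\cos(2j\theta)=0$. So the $v_k$ are orthonormal, and so are the
vectors $u_k^\pm=K_L^\pm v_k/\sigma_k^\pm$. Up to a scalar, the matrix $V$ of the
$v_k$ is the imaginary part of a submatrix of the Fourier matrix of order $2L+2$.
This and $U=K_L^\pm V\Sigma^{-1}$ give the cost.
\end{proof}

\begin{theorem}[SVD for $m>1$]\label{thm:svd}
Let $2\le m\le n$. In each quadrant and each block of Lem.~\ref{lem:zigzag},
place the vectors $u_k^+$ and $v_k$, with $L=2N$ or $L=1$, at the positions given
by \eqref{eq:zigzag}. They form the columns of $U_{(m)}$ and $V_{(m)}$ in an SVD
$S_{(m)}=U_{(m)}\Sigma_{(m)}V_{(m)}^\top$ with fast factors. The singular values
are $2\cos\frac{k\pi}{4N+2}$, $k\in[2N]_1$, for each block $K_{2N}$, and $\sqrt2$
for each block $K_1$.
\end{theorem}

\begin{proof}
Apply Lem.~\ref{lem:sine} to each block. There are $2N$ blocks $K_{2N}$ and,
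since $2t<N$, fewer than $2N^2$ blocks $K_1$.
\end{proof}

\section{Decomposition of the cross-quadrant level}\label{sec:cross}

\subsection{The four quadrants on a cell}

Let $\nu=N/2$. Cut the image into $2\times2$ cells indexed by $(i,j)\in[\nu]^2$,
and number the corners of each cell as
$\left[\begin{smallmatrix}0&1\\2&3\end{smallmatrix}\right]$. An image $x$ is then
given by four corner arrays $x_0,\dots,x_3$, where
\[
  x_{2\alpha+\beta}(i,j)=x(2i+\alpha,2j+\beta),\qquad\alpha,\beta\in\{0,1\}.
\]
To each quadrant we assign an ordering $w_1w_2w_3w_4$ of the corners:
\begin{equation}\label{eq:words}
  \qa:\ 0213,\qquad \qb:\ 0123,\qquad \qc:\ 1032,\qquad \qd:\ 2031.
\end{equation}
In each of them the first and last corners are opposite, that is, $w_4=3-w_1$.

\begin{lemma}\label{lem:cells}
Up to the order of its entries, $S_1T_qx$ consists of three \emph{inner arrays}
$x_{w_a}+x_{w_{a+1}}$, $a=1,2,3$, on $[\nu]^2$, and one \emph{link array}
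\[
\begin{aligned}
  &x_{w_1}(i,j)+x_{w_4}(i-1,j) &&\text{on }[\nu+1]\times[\nu],
    &&\text{if }q=\qb,\qc,\\
  &x_{w_1}(i,j)+x_{w_4}(i,j-1) &&\text{on }[\nu]\times[\nu+1],
    &&\text{if }q=\qa,\qd.
\end{aligned}
\]
\end{lemma}

\begin{proof}
By \eqref{eq:zigzag} with $m=1$ and $t=0$, the map $S_1$ runs through each column
of cells with $i$ increasing, reads each cell in the order $1032$, and adds
neighbors in the resulting sequence. This is the claim for $q=\qc$. For
$q=\qa,\qb,\qd$, by \eqref{eq:T}, corner $(\alpha,\beta)$ of a cell of $T_qx$ is
corner $(\beta,1-\alpha)$, $(1-\alpha,\beta)$, $(1-\beta,1-\alpha)$,
respectively, of the corresponding cell of $x$. So the cells of $x$ are read in
the orders $3120$, $3210$, $1302$, with $j$, $i$, $j$ decreasing, respectively.
Reversing these sequences only reorders the sums of neighbors, and gives
\eqref{eq:words}.
\end{proof}

Let $M$ be the diagonal $0$--$1$ matrix that keeps the inner arrays and sets the
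link arrays to zero. Apart from its zero rows, $MS_{(1)}$ acts on each cell
separately, by the same $12\times4$ matrix $B$. Each of the six pairs of corners
is adjacent in exactly two of the orderings \eqref{eq:words}, so $B$ lists every
sum of two different corners twice. Each corner thus occurs in six rows of $B$,
and each pair in two. This gives the identity of \cite[Lem.~6.3]{Rim26}:
\begin{equation}\label{eq:gram}
  B^\top B=4\Id_4+2\,\one_4\one_4^\top .
\end{equation}

\subsection{Spectral decomposition}

Take the orthonormal basis of $\RR^{[4]}$ given by
\[
\begin{aligned}
  \chi^{(0)}&=(1,0,0,1)/\sqrt2, & \chi^{(1)}&=(-1,0,0,1)/\sqrt2,\\
  \chi^{(2)}&=(0,1,1,0)/\sqrt2, & \chi^{(3)}&=(0,-1,1,0)/\sqrt2.
\end{aligned}
\]
The values at opposite corners satisfy $\chi^{(p)}_{3-r}=(-1)^p\chi^{(p)}_r$. Use
Lem.~\ref{lem:sine} with $L=\nu$. For $p\in[4]$ and $k_1,k_2\in[\nu]_1$, let
$v^{(p)}_{k_1,k_2}$ be the image with corner arrays
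$x_r=\chi^{(p)}_r\,v_{k_1}\otimes v_{k_2}$. These images form a tensor product of
orthonormal bases, so they are the columns of an orthogonal matrix $V_{(1)}$.

\begin{theorem}[Decomposition for $m=1$]\label{thm:first}
Write $\chi=\chi^{(p)}$, and let $\pm$ be the sign of $(-1)^p$. In quadrant $q$,
the vector $S_{(1)}v^{(p)}_{k_1,k_2}$ has the inner arrays
$(\chi_{w_a}+\chi_{w_{a+1}})\,v_{k_1}\otimes v_{k_2}$, $a=1,2,3$, and the link
array
\begin{equation}\label{eq:link}
  \chi_{w_1}\sigma^\pm_{k_1}\,u^\pm_{k_1}\otimes v_{k_2}\quad(q=\qb,\qc),
  \qquad
  \chi_{w_1}\sigma^\pm_{k_2}\,v_{k_1}\otimes u^\pm_{k_2}\quad(q=\qa,\qd).
\end{equation}
The length of the whole vector is
\begin{equation}\label{eq:length}
  \sigma^{(p)}_{k_1,k_2}
  =\Bigl(6\pm2+\tfrac12(\sigma^\pm_{k_1})^2
              +\tfrac12(\sigma^\pm_{k_2})^2\Bigr)^{1/2}.
\end{equation}
Let $\Sigma_{(1)}$ be the diagonal matrix of these lengths, and let $U_{(1)}$
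have the normalized vectors as columns. Then
$S_{(1)}=U_{(1)}\Sigma_{(1)}V_{(1)}^\top$, and all three factors are fast.
\end{theorem}

\begin{proof}
The inner arrays are read off from Lem.~\ref{lem:cells}. Since
$\chi_{w_4}=\pm\chi_{w_1}$, the link array is
$\chi_{w_1}(K_\nu^\pm v_{k_1})\otimes v_{k_2}$ or
$\chi_{w_1}v_{k_1}\otimes(K_\nu^\pm v_{k_2})$, which is \eqref{eq:link}. By
\eqref{eq:gram}, the inner arrays contribute
$\|B\chi\|^2=4+2(\one_4^\top\chi)^2=6\pm2$ to the squared length. The link arrays
contribute
\[
  (\chi_0^2+\chi_1^2)(\sigma^\pm_{k_1})^2
  +(\chi_0^2+\chi_2^2)(\sigma^\pm_{k_2})^2,
\]
and both coefficients equal $\frac12$. This proves \eqref{eq:length}. By
definition $S_{(1)}V_{(1)}=U_{(1)}\Sigma_{(1)}$, which gives the decomposition.
Applying $V_{(1)}$ or its transpose takes $8\nu$ sine transforms of length $\nu$
and one $4\times4$ product per cell. So $V_{(1)}$ is fast, and hence so is
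$U_{(1)}=S_{(1)}V_{(1)}\Sigma_{(1)}^{-1}$.
\end{proof}

\section{The spectral pseudo-inverse}\label{sec:inverse}

We first define the remaining factors in \eqref{eq:spife}. Let $Q$ be the
orthogonal matrix for which $\hV=V_{(1)}Q$ arises from $V_{(1)}$ by replacing
each pair of columns $v^{(0)}_{k_1,k_2},v^{(2)}_{k_1,k_2}$ with their sum and
their difference, both divided by $\sqrt2$. Let $\hS$ be diagonal, with entry
$\sqrt{12}$ for the sums and $2$ for all other columns. Put
\[
  \hU=MU_{(1)}\Sigma_{(1)}Q\hS^{-1}=MS_{(1)}\hV\hS^{-1}.
\]

\begin{lemma}\label{lem:trunc}
$MS_{(1)}=\hU\hS\hV^\top$ is an SVD with fast factors. In particular, if
$b=S_{(1)}x$, then $x=\hV\hS^{-1}\hU^\top Mb$.
\end{lemma}

\begin{proof}
The sums are constant on each cell, and the other columns of $\hV$ have mean zero
on each cell. By \eqref{eq:gram} they are eigenvectors of
$(MS_{(1)})^\top MS_{(1)}$ with eigenvalues $12$ and $4$, respectively. Hence
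$\hU^\top\hU=\Id$. Both $\hU$ and $\hV$ are products of a bounded number of fast
matrices.
\end{proof}

In \cite[Thm.~5.1]{LORR} a diagonal rescaling is mentioned in the proof, but
$\hS$ does not appear in the formula. There is only one way to supply it. For any
matrix $D$ we have $\hV D\hU^\top MS_{(1)}=\hV D\hS\hV^\top$, which is the
identity exactly when $D=\hS^{-1}$.

Next we invert the blocks $K_L$ and $B$ directly.

\begin{lemma}\label{lem:dagger}
The matrices $K_L$ and $B$ are injective. For $y\in\RR^{[L+1]}$ put
$a_j=\sum_{i=0}^j(-1)^iy(i)$. Then
\begin{align}
  (K_L^\dagger y)(j)&=(-1)^j\Bigl(a_j-\frac{j+1}{L+1}\,a_L\Bigr),
    \qquad j\in[L],\label{eq:Kdag}\\
  B^\dagger&=\tfrac14B^\top-\tfrac1{12}\one_4\one_{12}^\top.\label{eq:Bdag}
\end{align}
\end{lemma}

\begin{proof}
If $y=K_Lz$, the sums telescope to $a_j=(-1)^jz(j)$, and in particular $a_L=0$.
So the right side of \eqref{eq:Kdag} is a left inverse of $K_L$. Moreover,
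$\rg(K_L)$ has codimension one, and its orthogonal complement is spanned by the
vector $y(i)=(-1)^i$. For this vector $a_j=j+1$, and the right side vanishes.
This proves \eqref{eq:Kdag}. The matrix \eqref{eq:gram} has the inverse
$\frac14\Id_4-\frac1{24}\one_4\one_4^\top$, and $B\one_4=2\,\one_{12}$. This
gives \eqref{eq:Bdag}.
\end{proof}

\begin{theorem}[The spectral left inverse]\label{thm:main}
Let $N=2^n$ with $n\ge1$, and let
\[
  X=(MS_{(1)})^\dagger\,S_{(2)}^\dagger\cdots S_{(n)}^\dagger .
\]
\begin{enumerate}
\item[(i)] We have $XR=\Id$, so $x=Xb$ is the unique solution of $Rx=b$ whenever
  $b\in\rg(R)$. For every $b\in\RR^{4\times E_n}$, the image $Xb$ can be computed
  in $\cO(N^2\log N)$ arithmetic operations, using only rational constants.
\item[(ii)] The matrix $X$ equals the product \eqref{eq:spife}. Applying that
  product one factor at a time takes $\cO(N^2\log^2N)$ operations.
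\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lems.~\ref{lem:zigzag} and \ref{lem:cells}, the blocks of $S_{(m)}$,
$m>1$, are $K_{2N}$ and $K_1$, and those of $MS_{(1)}$ are $B$. These are
injective, so $S_{(m)}^\dagger S_{(m)}=\Id$ for $m>1$. Since $M=M^\top=M^2$, it
follows that
\[
  XR=(MS_{(1)})^\dagger S_{(1)}
    =(S_{(1)}^\top MS_{(1)})^{-1}S_{(1)}^\top MS_{(1)}=\Id .
\]
Formula \eqref{eq:Kdag} costs $\cO(L)$ operations and \eqref{eq:Bdag} costs
$\cO(1)$. Each of the $n$ factors of $X$ is therefore applied in time
proportional to the length of its input, which is $\cO(N^2)$.

(ii) Apply \eqref{eq:mp} to the SVDs of Lem.~\ref{lem:trunc} and
Thm.~\ref{thm:svd}. All $3n$ factors are fast.
\end{proof}

In (i), each level splits into $\cO(N)$ independent tasks of cost $\cO(N)$: one
for each quadrant and pair $(\ell,t)$, or one for each row of cells. With $P$
processors the inverse thus takes $\cO(N\lceil N/P\rceil\log N)$ steps.

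\section{Conclusion}

Reading each level of the ADRT as a sum of neighbors gives the decompositions of
\cite{LORR} at all levels. It also shows that their inverse needs no sine
transforms. One applies the corrected partial sums \eqref{eq:Kdag} for
$m=n,\dots,2$, and then sets each pixel to $\frac16$ of the total of the six
inner entries that involve it, minus $\frac1{12}$ of the total of the other six
in its cell. We have not studied how rounding errors in this procedure compare
with those of the spectral evaluation.

\begin{thebibliography}{99}

\bibitem{Bapat}
R.~B. Bapat, \emph{Moore--Penrose inverse of the incidence matrix of a tree},
Linear Multilinear Algebra 42 (1997), 159--167.

\bibitem{Bluestein}
L.~I. Bluestein, \emph{A linear filtering approach to the computation of discrete
Fourier transform}, IEEE Trans. Audio Electroacoust. 18 (1970), 451--455.

\bibitem{Brady}
M.~L. Brady, \emph{A fast discrete approximation algorithm for the Radon
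transform}, SIAM J. Comput. 27 (1998), 107--119.

\bibitem{GD}
W.~A. G\"otz and H.~J. Druckm\"uller, \emph{A fast digital Radon transform: an
efficient means for evaluating the Hough transform}, Pattern Recognition 29
(1996), 711--718.

\bibitem{HM}
R.~Hessert and S.~Mallik, \emph{Moore--Penrose inverses of the signless Laplacian
and edge-Laplacian of graphs}, Discrete Math. 344 (2021), 112451.

\bibitem{LORR}
W.~Li, K.~Otness, K.~Ren, and D.~Rim, \emph{An explicit spectral decomposition of
the ADRT}, arXiv:2412.11151, 2024.

\bibitem{LRR}
W.~Li, K.~Ren, and D.~Rim, \emph{A range characterization of the single-quadrant
ADRT}, Math. Comp. 92 (2023), 283--306.

\bibitem{Natterer}
F.~Natterer, \emph{The Mathematics of Computerized Tomography}, SIAM,
Philadelphia, 2001.

\bibitem{Press}
W.~H. Press, \emph{Discrete Radon transform has an exact, fast inverse and
generalizes to operations other than sums along lines}, Proc. Natl. Acad. Sci.
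USA 103 (2006), 19249--19254.

\bibitem{Rim20}
D.~Rim, \emph{Exact and fast inversion of the approximate discrete Radon
transform from partial data}, Appl. Math. Lett. 102 (2020), 106159.

\bibitem{Rim26}
D.~Rim, \emph{Explicit oblique inverses of the approximate discrete Radon
transform}, arXiv:2610.23363, 2026.

\bibitem{Strang}
G.~Strang, \emph{The discrete cosine transform}, SIAM Rev. 41 (1999), 135--147.

\end{thebibliography}

\end{document}
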